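\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\re}{\mathit{re}}
\newcommand{\U}{\mathit{ue}}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Dependence on initial conditions in the value-function
  scheduling of heterogeneous energy stores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Lossy energy stores may be scheduled without forecasts by
  maximising, at each time, a sum of concave functions of their
  levels, less any unserved energy.  Zachary proposed this approach,
  with exponential marginal values, and used it to dimension GB
  storage from simulations in which the stores start full.  We ask
  whether long-run reliability can depend on the starting state.  It
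  can: under the same periodic input, stores which start full may meet
  all demand, while stores which start empty fail to meet half of it
  for ever.  This cannot happen if the marginal values are
  exponential, the maximisation is exact, and the stores are
  \emph{balanced}, in that all become full at the same shadow price.
  For $n$ such stores of efficiency at least~$\eta$, one extra unit of
  energy changes total unserved energy by at most $\eta^{-(2^n-2)}$
  units, whatever the capacities, power ratings, input and time
  horizon.  This constant is the best possible.  Conversely, if
  cross-charging can carry energy from any store to any other, then
  every unbalanced system shows permanent dependence on its starting
  state for some power ratings and some input.  Among smooth marginal
  value functions on the half-line which have negative derivative and
  tend to zero, only the exponential always makes balance sufficient.
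\end{abstract}

\noindent\textbf{Notation}

\medskip
\begin{tabular}{ll}
  $S$, $n$ & set of stores and its size\\
  $E_i$, $P_i$, $Q_i$ & capacity, output rating and input rating of store~$i$\\
  $\eta_i$ & round-trip efficiency; $\kappa_i=1/\eta_i$ and $b_i=\ln\kappa_i$\\
  $s_i(t)$, $r_i(t)$ & level of store~$i$ and its increment at time~$t$\\
  $\re(t)$, $u(t)$ & residual energy and imbalance at time~$t$\\
  $\U(t)$ & cumulative unserved energy\\
  $v_i$ & marginal value of energy in store~$i$\\
  $\tau_i$ & scale of an exponential $v_i$; $y_i=s_i/\tau_i$\\
  $a_i$, $f_i$, $f$ & $a_i=-\ln v_i(E_i)$, \ $f_i=a_i+b_i$, \ $f=\max_i f_i$\\
  $z$ & index, corresponding to the shadow price $e^{-z}$\\
  $C_i(z)$, $D_i(z)$ & charging and discharging targets at index~$z$
\end{tabular}

\section{Introduction}
\label{sec:intro}

An electricity system supplied mainly by wind and sun is likely to use
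several storage technologies, with very different efficiencies and
power ratings.  Its reliability then depends on how work is divided
between them.  Zachary~\cite{Z} gives a practical way of making this
division without foresight.  Each store is assigned a marginal value
which decays exponentially with its level, and at each time energy is
moved so as to increase total value as far as possible.  Storage is
dimensioned by running the resulting policy over a long data series.

Such a calculation is meaningful only if its outcome is insensitive to
the way in which it is started.  In~\cite{Z} the stores start full,
and it is reported that, on the GB data used there, the initial levels
generally cease to matter within a year.  It is also shown that, under
\emph{optimal} management, an extra unit of stored energy saves at
most one unit of unserved energy.  But the policy actually used is not
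exactly optimal.  The question we consider is how much an extra unit
of energy can be worth under that policy, and in particular whether
the policy always forgets its initial state.

The difficulty comes from unequal efficiencies.  Extra energy in an
inefficient store may divert a later surplus into an efficient one, so
that the extra energy grows.  A later shortfall may return it to the
inefficient store without loss, and the process may then repeat.  We
show that this feedback can sustain two permanent regimes under the
same periodic input, only one of which has any unserved energy.  We
call this a \emph{trap}.  We then give a simple condition on the
parameters of the policy which excludes traps, and find the exact
worst-case value of a unit of energy under this condition.  These
positive results concern the policy which maximises value exactly at
each step, rather than the linearisation of it used for computation
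in~\cite{Z}.  Our basic construction of traps applies to both.

Earlier work on multiple stores identifies conditions under which
foresight is unnecessary~\cite{ETA,ZTECA}, or measures the cost of
lacking it~\cite{LSPV}.  Initial conditions are well understood for a
\emph{single} store, where comparison of the full and empty starts
follows the method of Loynes~\cite{Loynes}.  Hanser~\cite{Hanser}
records the monotonicity of unserved energy in the initial level of
such a store, and finds in one case study that restarting it full each
year understates the required capacity by 27\%.  A single store cannot
amplify a difference in initial energy.  We know of no earlier
treatment of our question for several stores of differing
efficiencies.

There are related ideas in other fields.  Traps resemble the
bistability of loss networks which use their resources wastefully when
congested~\cite{GHK}.  Sensitivity bounds independent of the time
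horizon are known for max-weight scheduling of queues~\cite{STG},
where the fluid dynamics are non-expansive.  Under our condition, the
difference between two trajectories evolves by repeated averaging with
changing weights.  Chazelle~\cite{Chazelle} bounds the total movement
in averaging systems by means of potentials depending on rank, and
gives recursive lower-bound constructions.  Our arguments share both
features.  However, his bounds depend on the smallest averaging
weight, which here would reflect the relative sizes of the stores,
while ours is independent of these sizes.  Finally, the special role
of the exponential is akin to that of linear risk tolerance in the
theory of risk sharing~\cite{Wilson}.

Section~\ref{sec:model} defines the model and the policies.
Section~\ref{sec:nature} states the results, whose proofs are in the
Appendix.  Section~\ref{sec:gb} applies them to storage configurations
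of~\cite{Z}, and Section~\ref{sec:concl} discusses what remains open.

\section{Model}
\label{sec:model}

We use the model of~\cite{Z}.  Time is discrete, and there is a
set~$S$ of $n$ stores.  Store~$i$ has capacity $E_i>0$, output and
input \emph{ratings} $P_i,Q_i>0$, and round-trip
efficiency~$\eta_i$.  We assume throughout that $0<\eta_i<1$, and
write $\kappa_i=1/\eta_i$ and $b_i=\ln\kappa_i$.  Levels are measured
as deliverable energy, and satisfy
\begin{equation}
  \label{eq:dyn}
  s_i(t)=s_i(t-1)+r_i(t)\in[0,E_i],\qquad -P_i\le r_i(t)\le\eta_iQ_i .
\end{equation}
An increment~$r$ in store~$i$ draws the energy $w_i(r)=\max(r,\kappa_ir)$
from the system.  The \emph{residual energy}~$\re(t)$ is generation
less demand, and the \emph{imbalance} is
\begin{equation}
  \label{eq:u}
  u(t)=\re(t)-\sum_{i\in S}w_i(r_i(t)).
\end{equation}
Rates are \emph{feasible} if they satisfy~\eqref{eq:dyn}, with
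$u(t)\ge0$ when $\re(t)\ge0$ and $u(t)\le0$ when $\re(t)\le0$.  Write
$x^\pm=\max(0,\pm x)$.  Then $u(t)^+$ is spilled, and the cumulative
unserved energy is $\U(t)=\sum_{t'\le t}u(t')^-$.  Inequalities between
vectors are understood coordinatewise.

Each store has a continuously differentiable \emph{marginal value}
$v_i\colon[0,E_i]\to(0,1]$, with $v_i(0)=1$ and $v_i'<0$.  Let
$V_i(x)=\int_0^xv_i$.  The \emph{value-function policy} chooses, at
each time~$t$, feasible rates which maximise
\begin{equation}
  \label{eq:obj}
  \sum_{i\in S}V_i\bigl(s_i(t-1)+r_i(t)\bigr)-u(t)^- .
\end{equation}
Unless stated otherwise, this is the policy in use.  The marginal
values are \emph{exponential} if
\begin{equation}
  \label{eq:exp}
  v_i(x)=\exp(-x/\tau_i),\qquad i\in S,
\end{equation}
for some $\tau_i>0$, and we then write $y_i=s_i/\tau_i$.  In the
notation of~\cite{Z}, $\tau_i=P_i/\lambda_i$.  Whenever we vary the
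ratings, we keep the functions~$v_i$ fixed.

The \emph{linearised policy} of \cite[Proposition~2]{Z} freezes the
marginal values at the start of each step.  It allocates a surplus to
the stores in decreasing order of $\eta_iv_i$, and meets a demand in
increasing order of~$v_i$, using each store as far as possible.  It
then \emph{cross-charges} from a store~$i$ which can still supply
energy to a store~$j$ which can still accept it, provided that
$v_i<\eta_jv_j$.

A system has a \emph{trap} if there is a periodic residual energy
process under which
\begin{itemize}
\item[-] stores which start full never leave any demand unserved, and
\item[-] stores which start empty leave at least some fixed positive
  amount unserved in every period.
\end{itemize}

\section{Nature of the dependence on initial conditions}
\label{sec:nature}

Section~\ref{sec:prices} describes the policy in terms of a shadow
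price, and Section~\ref{sec:traps} shows that traps occur.
Section~\ref{sec:balance} gives our main result, the sharp bound for
balanced stores.  Section~\ref{sec:converse} considers how far its
hypotheses are necessary.

\subsection{Shadow prices}
\label{sec:prices}

At a shadow price~$e^{-z}$, store~$i$ should discharge while
$v_i<e^{-z}$ and charge while $\eta_iv_i>e^{-z}$.  We call $z$ the
\emph{index}.  Put
\[
  a_i=-\ln v_i(E_i),\qquad f_i=a_i+b_i,\qquad f=\max_{i\in S}f_i .
\]
Define $D_i(z)$ by $v_i(D_i(z))=e^{-z}$ for $0\le z\le a_i$, with
$D_i(z)=0$ for $z<0$ and $D_i(z)=E_i$ for $z>a_i$.  Let
$C_i(z)=D_i(z-b_i)$.  Thus $C_i\le D_i$, and $f_i$ is the index at
which charging fills store~$i$.  The response of the store, from
level~$s_i$, is
\begin{equation}
  \label{eq:rho}
  \rho_i(s_i,z)=\min\{\eta_iQ_i,\,(C_i(z)-s_i)^+\}
  -\min\{P_i,\,(s_i-D_i(z))^+\}.
\end{equation}

\begin{proposition}
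  \label{prop:mono}
  For each state~$s$ and residual energy~$\re$, there is an index
  $z\in[0,f]$ such that the rates $r_i=\rho_i(s_i,z)$ give an
  imbalance~$u$ satisfying
  \begin{equation}
    \label{eq:clear}
    u<0\ \Rightarrow\ z=0,\qquad\qquad u>0\ \Rightarrow\ z=f .
  \end{equation}
  For any such index, these rates are the unique feasible maximiser
  of~\eqref{eq:obj}.  Both $s+r$ and $u$ are nondecreasing functions
  of $(s,\re)$.
\end{proposition}

Hence exact maximisation requires only the solution of one monotone
scalar equation.  Further, extra energy never does harm, so that the
full and empty starts bound all others.

\subsection{Traps}
\label{sec:traps}

For exponential marginal values and nonempty $A\subseteq S$, let
$\bar\kappa(A)=\sum_{i\in A}\kappa_i\tau_i/\sum_{i\in A}\tau_i$.  Let
$L=\{i\colon f_i=f\}$ be the set of stores which fill last.

\begin{proposition}
  \label{prop:trap}
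  Suppose that the marginal values are exponential and that
  $\bar\kappa(L)<\bar\kappa(S)$.  Then, for every choice of ratings,
  the system has a trap.  The same is true under the linearised
  policy.
\end{proposition}

The hypothesis says that the stores which fill last are more efficient
than the average.  A system which fills completely in each period
benefits from their efficiency.  One which stops short does not, and
so may never make up the difference.

\subsection{Balanced stores}
\label{sec:balance}

We say that the stores are \emph{balanced} if all the $f_i$ are equal,
i.e.\ if $\eta_iv_i(E_i)$ does not depend on~$i$.  For the parameters
of~\cite{Z} this means that
\begin{equation}
  \label{eq:lambda}
  \lambda_i=\frac{P_i}{E_i}\,(f+\ln\eta_i),\qquad i\in S,
\end{equation}
for some $f>\max_ib_i$.  Any set of stores may therefore be balanced,
with one parameter left for tuning.

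\begin{proposition}
  \label{prop:main}
  Consider $n$ balanced stores with exponential marginal values, and
  let $\eta=\min_i\eta_i$.  For any initial states $s(0),s'(0)$, any
  residual energy processes $\re,\re'$, and all~$t$, the corresponding
  unserved energies satisfy
  \begin{equation}
    \label{eq:main}
    |\U(t)-\U'(t)|\le\eta^{-(2^n-2)}
    \Bigl(\sum_{i\in S}|s_i(0)-s_i'(0)|+\sum_{k=1}^t|\re(k)-\re'(k)|\Bigr).
  \end{equation}
  In particular, there is no trap.  For each $n\ge1$ and
  $\eta\in(0,1)$, no smaller constant is valid for all such systems,
  even when all efficiencies equal~$\eta$ and $\re=\re'$.
\end{proposition}

The idea is as follows.  Compare two trajectories, and measure their
difference in store~$i$ in units of~$\tau_i$.  Under~\eqref{eq:exp},
each step moves these scaled differences towards a common value.  The
exception is that a store which fills before the others forces its
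whole difference upon them, and balance removes this exception.  Extra
energy may still be multiplied by $1/\eta$ when it passes from one
store to another, but it can only pass towards a smaller scaled
difference.  The worst case is approached when the sizes of the stores
are widely separated.  The extra energy then visits them in the order
$1,2,1,3,1,2,1,\dots$ familiar from the Tower of Hanoi, making $2^n-2$
transfers.  The main work is to show that no other sizes allow more.

The proposition bounds the effect of errors in the data, and also the
bias of a simulation.

\begin{corollary}
  \label{cor:ergodic}
  Under the hypotheses of Proposition~\ref{prop:main}, let $\re$ be
  stationary and ergodic with $\mathbb E\,\re(1)^-<\infty$.  Then there
  is a constant~$\ell$ such that, from every initial state,
  $\U(t)/t\to\ell$ almost surely and
  $|\mathbb E\,\U(t)-\ell t|\le\eta^{-(2^n-2)}\sum_iE_i$ for all~$t$.
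\end{corollary}

\subsection{Necessity of balance and of the exponential form}
\label{sec:converse}

Write $i\to j$ if $i\ne j$ and $v_i(E_i)<\eta_j$, i.e.\ $a_i>b_j$.
This says that store~$i$, when full, would cross-charge an empty
store~$j$.  Call the stores \emph{linked} if this directed graph is
strongly connected.

\begin{proposition}
  \label{prop:converse}
  If $i\to j$ and $f_i<f_j$ for some pair of stores, then there are
  ratings for which the system has a trap.
\end{proposition}

Here it does not matter which store is the more efficient.  On a
strongly connected graph, any nonconstant function increases along
some edge.  Propositions~\ref{prop:main} and~\ref{prop:converse}
therefore give the following characterisation.

\begin{corollary}
  \label{cor:iff}
  Linked stores with exponential marginal values are free of traps for
  every choice of ratings if and only if they are balanced.
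\end{corollary}

Some hypothesis such as linkage is needed.  If the efficiencies are
equal and cross-charging is impossible, then extra energy can only be
kept, spilled or served, and so there is no trap.

The form~\eqref{eq:exp} is motivated in~\cite{Z} by large deviations
heuristics, by its relation to known priority rules, and by its
performance on data.  Our last result gives a further reason for
choosing it.

\begin{proposition}
  \label{prop:rigid}
  Let $v\colon[0,\infty)\to(0,1]$ be continuously differentiable, with
  $v(0)=1$, $v'<0$ and $v(x)\to0$ as $x\to\infty$.  If $v$ is not of
  the form $e^{-x/\tau}$, then there is a balanced system of two
  stores, both with marginal value~$v$, which has a trap.
\end{proposition}

\section{Application to GB storage configurations}
\label{sec:gb}

We first show that a trap may be severe, using the battery and
hydrogen efficiencies of~\cite{Z}.

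\begin{example}
  \emph{Loss of more than half of demand.}  Take $E_1=E_2=1$,
  $(\eta_1,\eta_2)=(0.9,0.4)$, $(\tau_1,\tau_2)=(0.01,1)$, and all
  ratings equal to~3.  Let $\re$ alternate between $1.1$ and $-0.99$.
  From the full state, each demand is met by store~1 alone, at
  index~$1$, and each subsequent surplus exactly refills it.  From the
  empty state, the surplus is absorbed at index $1.351$, giving levels
  $(0.012,0.434)$.  The next demand empties both stores, and about
  55\% of it is unserved.  This repeats for ever.
\end{example}

Table~\ref{tab:gb} gives the relevant quantities for two of the
configurations dimensioned in~\cite{Z}.  The capacities tabulated
there have been multiplied by $\eta_i^{1/2}$ to convert them to
deliverable energy.

\begin{table}[ht]
  \centering
  \begin{tabular}{llrrrrr}
    & store & $\eta_i$ & $E_i$ (GWh) & $\tau_i$ (GWh) & $v_i(E_i)$ & $\eta_iv_i(E_i)$\\
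    \hline
    \cite[Example 2]{Z} & hydrogen & 0.4 & 46,043 & 87,455 & 0.591 & 0.236\\
    & compressed air & 0.7 & 2,092 & 2,100 & 0.369 & 0.259\\
    \hline
    \cite[Example 4]{Z} & hydrogen & 0.4 & 45,663 & 96,200 & 0.622 & 0.249\\
    & compressed air & 0.7 & 2,041 & 1,909 & 0.343 & 0.240\\
    & battery & 0.9 & 4.74 & 57.1 & 0.920 & 0.828\\
    \hline
  \end{tabular}
  \caption{Two GB configurations.  Balance requires equal entries in
    the last column.}
  \label{tab:gb}
\end{table}

\begin{example}
  \emph{Three stores.}  In \cite[Example~4]{Z}, the cheapest
  configuration found there, the compressed air store fills last.  We
  have $\bar\kappa(L)=1.43$ and $\bar\kappa(S)=2.48$.  By
  Proposition~\ref{prop:trap}, this system has a trap with its
  published ratings, parameters and scheduling algorithm.  The input
  constructed in the proof is a very slow, artificial cycle, and loses
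  only about 28~GWh per period.  It does not contradict the
  simulations of~\cite{Z}, but it shows that the forgetting observed
  in them depends on the data.
\end{example}

\begin{example}
  \emph{Two stores.}  In \cite[Example~2]{Z} the stores are linked,
  since $0.591<0.7$ and $0.369<0.4$, so that Corollary~\ref{cor:iff}
  applies.  The parameters, which were tuned on data, are close to
  balance.  Raising $\lambda_i$ for the compressed air store from
  $0.01$ to about $0.0109$ per hour achieves it.  Under the
  value-function policy, an error of 1~GWh in the initial state or in
  the data then changes total unserved energy by at most 6.25~GWh,
  however long the simulation.
\end{example}

\section{Conclusions}
\label{sec:concl}

Under value-function scheduling, the long-run reliability of a mixture
of storage technologies may depend on its initial state.  Exponential
marginal values satisfying~\eqref{eq:lambda}, together with exact
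maximisation, remove this possibility and give the sharp
bound~\eqref{eq:main}.  With other parameters it is prudent to
simulate from both the full and the empty state.  For the
value-function policy, these two runs bound all others.

We have not proved an analogue of~\eqref{eq:main} for the linearised
policy, whose decisions are discontinuous in the state.  Nor have we
classified all the unbalanced systems which have traps when the
ratings are prescribed, or when the stores are not linked.  Finally,
we have not rerun the GB simulations, so the cost of imposing balance
on real data is unknown.  The two large stores in Table~\ref{tab:gb}
are nearly balanced already, but the battery is not.

\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:mono}]
  The function $\rho_i$ is continuous, nondecreasing in~$z$ and
  nonincreasing in~$s_i$, while $s_i+\rho_i$ is nondecreasing
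  in~$s_i$.  An index satisfying~\eqref{eq:clear} therefore exists by
  the intermediate value theorem.  The rates satisfy~\eqref{eq:dyn}.
  They are all nonpositive at $z=0$ and all nonnegative at $z=f$, so
  that $u<0$ implies $\re<0$ and $u>0$ implies $\re>0$.  Hence they
  are feasible.

  Let $p=e^{-z}$ if $u\le0$, and $p=0$ otherwise.  Since $-x^-\le px$
  for all~$x$, the objective at any feasible~$\tilde r$ is at most
  \[
    p\,\re+\sum_i\bigl[V_i(s_i+\tilde r_i)-p\,w_i(\tilde r_i)\bigr].
  \]
  By~\eqref{eq:clear}, equality holds at $\tilde r=r$.  Each bracket
  is strictly concave and is maximised, subject to~\eqref{eq:dyn},
  at $\rho_i(s_i,z)$.  This proves optimality and uniqueness.

  Now let $s\le s'$ and $\re\le\re'$, with indices $z,z'$.  If
  $z\le z'$, then $s+r\le s'+r'$.  Further $u\le u'$: if $z<z'$ then
  $u\le0\le u'$, and if $z=z'$ then $r'\le r$.  If instead $z>z'$,
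  then $r'\le r$ and $u'\le0\le u$.  By~\eqref{eq:u} this forces
  $r'=r$ and $u'=u$, and both conclusions again hold.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trap}]
  Let $0<h<\min_i\min(P_i,Q_i,\tau_ib_i)$.  Suppose that
  $|\re(t)|\le h$ for all~$t$, and that the stores start full or
  empty.  We claim that, under either policy:
  \begin{enumerate}
  \item[(a)] there is no cross-charging, energy is spilled only in
    steps which leave all stores full, and demand is unserved only in
    steps which leave all stores empty;
  \item[(b)] during charging from the empty state, $s$ is within~$h$
    in each coordinate of $C(z)=(C_i(z))_{i\in S}$ for some~$z$, and
    during discharging from the full state the same holds with $D(z)$.
  \end{enumerate}

  Consider first the value-function policy.  Initially
  $C(z)\le s\le D(z)$ for some $z\in[0,f]$, and at this index all the
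  rates vanish.  A surplus therefore has an index $z'\ge z$ with all
  rates nonnegative, and a demand has an index $z'\le z$ with all
  rates nonpositive.  No rating is reached, so the new state is
  $\max(s,C(z'))$ or $\min(s,D(z'))$ respectively.  It lies between
  $C(z')$ and $D(z')$, and the claims follow by induction.

  For the linearised policy, we show that $y_i\le y_j+b_j$ for all~$i$
  and all non-full~$j$.  This holds initially.  A store~$i$ which
  receives surplus begins the step with $y_i+b_i\le y_j+b_j$ for every
  $j$ which remains non-full, and $y_i$ rises by less than~$b_i$.  A
  store~$j$ which serves demand begins with $y_j\ge y_i$ for every~$i$
  which remains nonempty, and $y_j$ falls by less than~$b_j$.  Thus no
  available pair satisfies the cross-charging condition $y_i>y_j+b_j$,
  and the inequality is preserved.  This gives~(a).

  For~(b), when charging from empty, let $z$ be the least value of
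  $y_j+b_j$ over non-full stores, or $z=f$ if there are none.  Then
  $s\ge C(z)$.  A store which has been charged had $y_i+b_i\le z$
  before its last charge, so that $s_i\le C_i(z)+h$.  When discharging
  from full, let $z=\max_iy_i$.  Then $s\le D(z)$.  A store which has
  been discharged had $y_i\ge z$ before its last discharge, so that
  $s_i\ge D_i(z)-h$.  This proves the claims.

  Choose $k$ with $\bar\kappa(L)<k<\bar\kappa(S)$, and a small
  $\epsilon>0$.  Let each period consist of surpluses with total~$X$
  followed by demands with total~$Y$, all of size at most~$h$, where
  \[
    X=\sum_i\kappa_iE_i-k\epsilon,\qquad Y=\sum_iE_i-\epsilon .
  \]
  From the full state, the demands are all met.  They leave a total
  energy~$\epsilon$, which by~(b) is divided in proportion to
  the~$\tau_i$, up to errors $O(h)$.  By~(a), refilling requires a
  surplus of $\sum_i\kappa_iE_i-\bar\kappa(S)\epsilon+O(h)$, which is
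  less than~$X$ for small~$h$.  Thus the stores refill in every
  period.

  From the empty state, by~(b) and up to errors $O(h)$, the surpluses
  fill the stores outside~$L$ and leave space in those of~$L$ in
  proportion to the~$\tau_i$.  By~(a), the total space is
  $k\epsilon/\bar\kappa(L)+O(h)$, which exceeds~$\epsilon$ for
  small~$h$.  The stored energy is therefore less than~$Y$.  Some
  demand is unserved, and the period ends in the empty state.
\end{proof}

The upper bound in Proposition~\ref{prop:main} rests on the following
lemma.  We write $B+i$ for $B\cup\{i\}$.

\begin{lemma}
  \label{lem:G}
  Let $\kappa>1$ and $\tau_1,\dots,\tau_n>0$.  There are numbers
  $\mu_i\ge\kappa$, and a function~$G$ on the subsets of
  $S=\{1,\dots,n\}$ with $G(\emptyset)=0$, such that, with
  $\mu(B)=\prod_{i\in B}\mu_i$, we have $\mu(S)\le\kappa^{2^n-1}$ and
  \begin{equation}
    \label{eq:G}
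    \kappa\,\mu(B)\le\frac{G(B+i)-G(B)}{\tau_i}\le\mu(B+i)
    \qquad\text{whenever } i\notin B.
  \end{equation}
\end{lemma}

\begin{proof}
  Label the stores so that $\tau_1\le\dots\le\tau_n$.  Put $M_0=1$ and
  $W_0=0$.  For $j=1,\dots,n$ in turn, define $\psi_j\in(0,1/\tau_j)$
  and $\mu_j$ by
  \begin{equation}
    \label{eq:psi}
    \mu_j=\frac1{1-\psi_j\tau_j},\qquad
    \mu_j(1+\psi_jW_{j-1})=\kappa M_{j-1},
  \end{equation}
  and put $M_j=\mu_jM_{j-1}$ and $W_j=\mu_j(W_{j-1}+\tau_j)$.  There is
  a unique solution, since the left side of the second equation
  increases from 1 to~$\infty$ with~$\psi_j$.  We have
  $\mu_j\le\kappa M_{j-1}$, so that $M_j\le\kappa M_{j-1}^2$ and
  $\mu(S)=M_n\le\kappa^{2^n-1}$.

  The $\psi_j$ are nonincreasing.  Indeed
  $\mu_j-1=\mu_j\psi_j\tau_j$, whence
  $1+\psi_jW_j=\mu_j(1+\psi_jW_{j-1})=\kappa M_{j-1}$.  If
  $\psi_{j+1}>\psi_j$, then $\mu_{j+1}>\mu_j$, and we obtain the
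  contradiction
  \[
    \kappa M_j=\mu_{j+1}(1+\psi_{j+1}W_j)>\mu_j\,\kappa M_{j-1}=\kappa M_j .
  \]

  Define
  \[
    G(B)=\sum_{k\in B}\tau_k\,\mu(\{j\in B\colon j\ge k\}),
  \]
  so that $G(\{1,\dots,j\})=W_j$.  Fix~$i$, and for
  $A\subseteq\{1,\dots,i-1\}$ let $N(A)=(1+\psi_iG(A))/\mu(A)$.  For
  $i\notin B$, let $B_<$ and $B_>$ be the parts of $B$ below and
  above~$i$.  Then
  \[
    G(B+i)-G(B)=\mu(B_>)\bigl[(\mu_i-1)G(B_<)+\mu_i\tau_i\bigr]
    =\tau_i\,\mu(B+i)\,N(B_<).
  \]
  It thus suffices to show that $\kappa/\mu_i\le N(A)\le1$ for
  all~$A$.  This also gives $\mu_i\ge\kappa$.

  Put $q_k=\psi_i/\psi_k$, so that $q_1\le\dots\le q_i=1$.  If $k<i$ is
  smaller than every element of~$A$, then
  $G(A+k)=G(A)+\tau_k\mu_k\mu(A)$, and so
  \begin{equation}
    \label{eq:N}
    N(A+k)=(1-\psi_k\tau_k)N(A)+\psi_k\tau_k\,q_k .
  \end{equation}
  Let $I_k=\{k,\dots,i-1\}$.  We show by downward induction on~$k$
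  that, for all~$A$,
  \[
    q_k\le N(I_k)\le N(A\cap I_k)\le1 .
  \]
  All four terms equal 1 when $k=i$.  For the inductive step,
  $N(I_{k+1})\ge q_{k+1}\ge q_k$, so that~\eqref{eq:N} gives
  $q_k\le N(I_k)\le N(I_{k+1})$.  This settles the case $k\notin A$.
  If $k\in A$, then $N(I_k)$ and $N(A\cap I_k)$ are obtained from their
  predecessors by the same increasing map~\eqref{eq:N}, which takes
  $[0,1]$ into itself.  This completes the induction.  Finally,
  $N(I_1)=(1+\psi_iW_{i-1})/M_{i-1}=\kappa/\mu_i$ by~\eqref{eq:psi}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}: the bound]
  We may assume that $s(0)\le s'(0)$ and $\re\le\re'$.  The general
  case follows from Proposition~\ref{prop:mono} on comparing each
  trajectory with that given by $\max(s(0),s'(0))$ and
  $\max(\re,\re')$.  Thus $s\le s'$ at all times.  Put
  $\theta_i=(s_i'-s_i)/\tau_i\ge0$.

  Apply Lemma~\ref{lem:G} with $\kappa=1/\eta$, and let $M=\mu(S)$.
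  Our potential is the Lov\'asz extension~\cite{Lovasz} of
  $B\mapsto G(S)-G(S\setminus B)$, namely
  \[
    \Phi(\theta)=\int_0^\infty\bigl[G(S)-G(\{i\colon\theta_i\le x\})\bigr]\,dx
    =\sum_{k=1}^n\theta_{i_k}\bigl[G(B_k)-G(B_{k-1})\bigr].
  \]
  Here $\theta_{i_1}\le\dots\le\theta_{i_n}$ and
  $B_k=\{i_1,\dots,i_k\}$.  The function $\Phi$ is continuous, and is
  linear wherever the ordering is fixed.  By~\eqref{eq:G},
  \begin{equation}
    \label{eq:Phi}
    0\le\Phi(\theta)\le M\sum_i(s_i'-s_i).
  \end{equation}

  Consider a single step, with indices $z,z'\in[0,f]$.  By balance,
  $\tau_i(z-b_i)\le E_i$ for every $z\le f$.  Since also
  $0\le s_i\le E_i$ and $z\ge0$, we may replace $C_i(z)$ and $D_i(z)$
  in~\eqref{eq:rho} by $\tau_i(z-b_i)$ and $\tau_iz$.  Hence $\rho_i$ is
  a nondecreasing, 1-Lipschitz function of the single variable
  $\tau_iz-s_i$.  Let $\zeta=z'-z$ and $\Delta_i=r_i'-r_i$.  It follows
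  that the new value $\hat\theta_i=\theta_i+\Delta_i/\tau_i$ lies
  between $\theta_i$ and~$\zeta$.

  Let $A=\{i\colon\theta_i<\zeta\}$.  Then $\Delta_i\ge0$ on~$A$ and
  $\Delta_i\le0$ elsewhere.  The segment from $\theta$ to $\hat\theta$
  splits into finitely many pieces, on each of which the coordinates
  have a fixed increasing ordering with those of~$A$ first.
  By~\eqref{eq:G}, the coefficient of $\theta_i$ in~$\Phi$ on each
  piece is at most $\tau_i\mu(A)$ for $i\in A$, and at least
  $\kappa\tau_i\mu(A)$ for $i\notin A$.  Therefore
  \begin{equation}
    \label{eq:drift}
    \Phi(\hat\theta)-\Phi(\theta)\le
    \mu(A)\Bigl(\sum_{i\in A}\Delta_i+\kappa\sum_{i\notin A}\Delta_i\Bigr).
  \end{equation}

  Put $d=\re'-\re\ge0$, and let $g=u^--(u')^-$ be the unserved energy
  saved in this step.  Then $0\le g\le u'-u$, so that
  \begin{equation}
    \label{eq:energy}
    \sum_i\bigl[w_i(r_i')-w_i(r_i)\bigr]=d-(u'-u)\le d-g .
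  \end{equation}
  We claim that
  \begin{equation}
    \label{eq:step}
    \Phi(\hat\theta)-\Phi(\theta)\le Md-\kappa g .
  \end{equation}
  The slopes of each $w_i$ lie in $[1,\kappa]$, so the expression in
  parentheses in~\eqref{eq:drift} is at most the left side
  of~\eqref{eq:energy}.  If $A\ne\emptyset$, then
  $\kappa\le\mu(A)\le M$ and~\eqref{eq:step} follows.  If
  $A=\emptyset$, the right side of~\eqref{eq:drift} is
  $\kappa\sum_i\Delta_i\le0$, which suffices when $g=0$.  If
  $A=\emptyset$ and $g>0$, then $u<0$, so that $z=0$ and
  $r'\le r\le0$.  Now~\eqref{eq:energy} gives
  $\sum_i\Delta_i\le d-g$, and~\eqref{eq:step} follows again.

  Summing~\eqref{eq:step} over time and using~\eqref{eq:Phi}, we
  obtain~\eqref{eq:main} with the constant
  $M/\kappa\le\kappa^{2^n-2}$.
\end{proof}

\paragraph{Regular steps.}
The remaining constructions specify each step by its index~$z$.  This
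is achieved by taking $\re=\sum_iw_i(\rho_i(s_i,z))$.  Call store~$i$
\emph{held} if $\rho_i$ is constant near $(s_i,z)$.  Call it
\emph{active} if $r_i\ne0$, $-P_i<r_i<\eta_iQ_i$, and its target is
continuously differentiable near~$z$.  Here the target is $C_i$ if the
store is charging and $D_i$ if it is discharging.  For an active
store, let $\sigma_i$ be the derivative of its target at~$z$, and let
$\omega_i=\kappa_i$ if it is charging and $\omega_i=1$ otherwise.

A step is \emph{regular} if $0<z<f$, every store is held or active,
and some $\sigma_i>0$.  Apply the implicit function theorem to the
equation $u=0$.  For all nearby $(s,\re)$ the step remains regular,
and the new state is a continuously differentiable function of
$(s,\re)$.  With $\re$ fixed, a perturbation~$\delta$ of the state is
unchanged in the held stores, while in the active stores, to first
order,
\begin{equation}
  \label{eq:lin}
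  \delta_i\ \longmapsto\ \sigma_i\,
  \frac{\sum_{j\text{ active}}\omega_j\delta_j}
       {\sum_{j\text{ active}}\omega_j\sigma_j}.
\end{equation}
For exponential marginal values this is exact for small~$\delta$.  If
only one store is active, it is the identity.

\begin{proof}[Proof of Proposition~\ref{prop:main}: sharpness]
  Let $\kappa=1/\eta$ and $b=\ln\kappa$.  Consider the following
  operations on vectors $\delta\ge0$, where $2\le j\le n$ and
  coordinates not shown are unchanged:
  \begin{align*}
    T_j&\colon\ (\delta_1,\delta_j)\mapsto
      (\tau_1,\tau_j)\,\frac{\kappa\delta_1+\delta_j}{\kappa\tau_1+\tau_j},\\
    T_j'&\colon\ (\delta_1,\delta_j)\mapsto
      (\tau_1,\tau_j)\,\frac{\delta_1+\kappa\delta_j}{\tau_1+\kappa\tau_j},\\
    Z&\colon\ \delta_1\mapsto0,\quad\text{with \emph{yield} }\delta_1 .
  \end{align*}
  All are linear with nonnegative coefficients.  Let $\gamma_n$ be the
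  supremum of the total yield from $\delta=(1,0,\dots,0)$, over all
  $\tau_1,\dots,\tau_n>0$ and all finite sequences of operations.
  Clearly $\gamma_1=1$.  We show that
  $\gamma_n\ge\kappa^2\gamma_{n-1}^2$, whence
  $\gamma_n\ge\kappa^{2^n-2}$.

  Take $\tau_1,\dots,\tau_{n-1}$ and a sequence~$\Omega$ with
  yield~$\gamma$.  First run $\Omega$ with every $Z$ replaced
  by~$T_n$.  As $\tau_n\to\infty$, the operation $T_n$ tends to
  $(\delta_1,\delta_n)\mapsto(0,\kappa\delta_1+\delta_n)$, so the final
  value~$x$ of $\delta_n$ tends to $\kappa\gamma$.  Now fix a large
  $\tau_n$, and repeatedly apply $T_n'$ followed by~$\Omega$.  With
  $\beta=\tau_1/(\tau_1+\kappa\tau_n)$, each repetition yields at least
  $\gamma\kappa\beta\delta_n$ and leaves at least $(1-\beta)\delta_n$
  in coordinate~$n$.  Thus $m$ repetitions yield at least
  $\gamma\kappa x(1-(1-\beta)^m)$, which may be made arbitrarily close
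  to $\kappa^2\gamma^2$.

  It remains to realise any given sequence with constant ratings.
  Give all stores efficiency~$\eta$, and let $E_i=(2b+3)\tau_i$, so
  that they are balanced with $f=3b+3$.  Let $P_1$ and $\eta Q_1$
  exceed~$E_1$, and let $P_j=\eta Q_j=\epsilon\tau_j$ for $j\ge2$.
  Start with $y_1=1/2$ and with $y_j\in(b+1,b+2)$ for $j\ge2$, chosen
  so that the $2(n-1)$ numbers $y_j$, $y_j+b$ are distinct.  Take
  $\epsilon$ so small that, throughout the finitely many steps below,
  these numbers stay more than $2\epsilon$ apart and each $y_j$ stays
  in $(b+1+\epsilon,b+2-\epsilon)$.  A store $j\ge2$ is held unless the
  index is within~$\epsilon$ of $y_j$ or $y_j+b$.
  \begin{itemize}
  \item[-] For $T_j$, first use the index $1/2$ if $y_1\ge1$.  Only
    store~1 is then active.  Next use the index $y_j-\epsilon/2$.  The
    active stores are~1, charging, and~$j$, discharging, so
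    that~\eqref{eq:lin} is~$T_j$.
  \item[-] For $T_j'$, first use the index $3b+5/2$ if $y_1\le2b+2$.
    Again only store~1 is active.  Next use the index
    $y_j+b+\epsilon/2$.  The active stores are~1, discharging,
    and~$j$, charging, so that~\eqref{eq:lin} is~$T_j'$.
  \item[-] For $Z$, take $\re<-\sum_iP_i$.  Store~1 empties and the
    others discharge at their ratings.  The perturbation reduces
    unserved energy by exactly~$\delta_1$.
  \end{itemize}
  Hence a sufficiently small addition to $s_1(0)$ reduces total
  unserved energy by that amount multiplied by the yield of the
  sequence.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ergodic}]
  Let $U_0(t)$ and $U_1(t)$ be the unserved energies from the empty and
  full states.  Then $U_1\le\U\le U_0\le U_1+\eta^{-(2^n-2)}\sum_iE_i$,
  and $U_0(t)\le\sum_{k\le t}\re(k)^-$ is integrable.  Emptying the
  stores at an intermediate time cannot reduce unserved energy, and
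  filling them cannot increase it.  Thus $U_0$ is a subadditive
  process and $U_1$ is superadditive.  By Kingman's subadditive ergodic
  theorem~\cite{Kingman}, $U_0(t)/t$ converges almost surely and in
  mean to $\ell=\inf_t\mathbb E\,U_0(t)/t$.  Hence $\U(t)/t$ and
  $U_1(t)/t$ have the same limit, and superadditivity gives
  $\ell=\sup_t\mathbb E\,U_1(t)/t$.  Both $\ell t$ and
  $\mathbb E\,\U(t)$ therefore lie between $\mathbb E\,U_1(t)$ and
  $\mathbb E\,U_0(t)$.
\end{proof}

Propositions~\ref{prop:converse} and~\ref{prop:rigid} follow from a
common construction.

\begin{lemma}
  \label{lem:cycle}
  Consider two stores, and indices $z^*$, $\tilde z$ with
  $b_2<z^*<\min(a_1,f_2)$, $\max(b_1,b_2)<\tilde z<f_2$ and
  $\tilde z\ne f_1$.  Suppose that
  \begin{equation}
    \label{eq:slopes}
    \frac{C_1'(\tilde z)}{C_2'(\tilde z)}<\frac{D_1'(z^*)}{C_2'(z^*)},
  \end{equation}
  and that either $C_1(\tilde z)>D_1(z^*)$ or $C_1(f_2)>3D_1(z^*)$.
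  Then, for suitable ratings, there is a trap.  Further, for some
  $\epsilon>0$, both defining properties of the trap persist under
  arbitrary changes of at most~$\epsilon$ in each $\re(t)$.
\end{lemma}

\begin{proof}
  Put $s^*=D_1(z^*)>0$, $\tilde s=C_1(\tilde z)>0$ and
  $\Gamma(z)=(D_1(z),C_2(z))$.  Both coordinates of $\Gamma$ are
  strictly increasing near~$z^*$.  Let $P_2$ and $\eta_2Q_2$
  exceed~$E_2$.  Choose the ratings of store~1, and an integer
  $m\ge1$, as follows.
  \begin{itemize}
  \item[-] If $\tilde s>s^*$, let $P_1=(\tilde s-s^*)/(m+\frac12)$, with
    $m$ so large that $P_1<s^*$, and let $\eta_1Q_1>E_1$.
  \item[-] If $\tilde s\le s^*$, let $m=1$, $s^*-\tilde s<P_1<s^*$ and
    $\eta_1Q_1=s^*+\frac32P_1-\tilde s$.
  \end{itemize}
  Starting from $\Gamma(z^*)$, perform the following cycle of regular
  steps.
  \begin{enumerate}
  \item Use a small positive index.  Store~1 is held at its output
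    rating, and store~2 is active and discharges almost completely.
  \item Use the index~$\tilde z$.  Both stores are active and charging,
    since $0<\tilde s-(s^*-P_1)<\eta_1Q_1$.
  \item Only if $\tilde s\le s^*$, use an index $z<f_2$ with
    $C_1(z)>3s^*$.  Store~1 is held at its input rating and reaches
    $s^*+\frac32P_1$.  Store~2 is active and charging.
  \item Store~1 is now at $s^*+(m+\frac12)P_1$.  The last index~$z$ had
    $C_1(z)>s^*$ and so exceeded~$z^*$, whence store~2 is above
    $C_2(z^*)$.  Use $m$ strictly decreasing indices in $(0,z^*-b_2)$.
    Store~1 is held at its output rating.  Store~2 is active and
    discharges to below $C_2(z^*)$.
  \item Use the index~$z^*$.  Both stores are active: store~1
    discharges $\frac12P_1$ and store~2 charges.  The state returns to
    $\Gamma(z^*)$.
  \end{enumerate}
  With these residual energies fixed, the cycle takes $\Gamma(z)$ to
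  $\Gamma(R(z))$ for $z$ near~$z^*$, where $R$ is continuously
  differentiable and $R(z^*)=z^*$.  Write
  $(\sigma_1,\sigma_2)=\Gamma'(z^*)$ and
  $\tilde\sigma_i=C_i'(\tilde z)$.  Only steps 2 and~5 alter a
  perturbation, so~\eqref{eq:lin} gives
  \[
    R'(z^*)=
    \frac{(\kappa_1\sigma_1+\kappa_2\sigma_2)(\tilde\sigma_1+\kappa_2\tilde\sigma_2)}
         {(\kappa_1\tilde\sigma_1+\kappa_2\tilde\sigma_2)(\sigma_1+\kappa_2\sigma_2)} .
  \]
  The numerator exceeds the denominator by
  $\kappa_2(\kappa_1-1)(\sigma_1\tilde\sigma_2-\sigma_2\tilde\sigma_1)$,
  which is positive by~\eqref{eq:slopes}.  Hence $R'(z^*)>1$, and we
  may choose indices arbitrarily close to $z^*$ such that
  \[
    R(z_-)<z_0<z_1<z_-<z^*<z_+<R(z_+).
  \]

  Now increase the demand in step~1 to $P_1+C_2(z_1)$, and increase the
  surplus in step~2 by $\kappa_2$ times the added demand.  Starting
  from $\Gamma(z_-)$ or $\Gamma(z_+)$, store~2 supplies the added
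  demand without emptying and recovers it in step~2.  All steps remain
  regular, and the final states are unchanged.  Thus, with no unserved
  energy, the modified cycle takes $\Gamma(z_+)$ strictly above
  $\Gamma(z_+)$, and takes $\Gamma(z_-)$ strictly below $\Gamma(z_0)$,
  in both coordinates.  By regularity, this remains true when the
  residual energies are changed by at most a small~$\epsilon$.

  By Proposition~\ref{prop:mono}, the sets $\{s\ge\Gamma(z_+)\}$ and
  $\{s\le\Gamma(z_0)\}$ are then preserved by each cycle.  The first
  contains the full state, and gives no unserved energy.  The second
  contains the empty state, and gives unserved energy of at least
  $C_2(z_1)-C_2(z_0)-\epsilon$ in every step~1.  This is positive for
  small~$\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
  Relabel $i,j$ as $1,2$, and choose $z^*\in(b_2,a_1)$ and
  $\tilde z\in(f_1,f_2)$.  Then $C_1'(\tilde z)=0$ and
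  $C_1(\tilde z)=E_1>D_1(z^*)$, so that Lemma~\ref{lem:cycle} applies.
  Give the remaining stores positive ratings whose sum is at
  most~$\epsilon$.  By Proposition~\ref{prop:mono}, stores 1 and~2
  follow their own two-store policy for the residual energy
  $\re-\sum_{k\ne1,2}w_k(r_k)$, with the same imbalance as the whole
  system.  This residual energy is within~$\epsilon$ of~$\re$, so the
  trap persists.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
  Let $J\colon[0,\infty)\to[0,\infty)$ be the inverse of $-\ln v$, and
  let $\varphi=J'$.  Then $\varphi$ is positive and continuous, and
  $\int_0^\infty\varphi=\infty$.  We claim that there are
  $x,\tilde x>0$ and $0<c<b$ such that
  \begin{equation}
    \label{eq:ratio}
    \frac{\varphi(\tilde x+c)}{\varphi(\tilde x)}<\frac{\varphi(x+b)}{\varphi(x)} .
  \end{equation}
  Suppose not.  Letting $c\uparrow b$ and interchanging $x$ and
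  $\tilde x$ shows that $\varphi(x+b)/\varphi(x)$ is independent
  of~$x$.  By continuity, $\varphi(x)=\varphi(0)e^{\alpha x}$ for
  some~$\alpha$.  Letting $c\downarrow0$ gives $\alpha\le0$, while
  $\int_0^\infty\varphi=\infty$ gives $\alpha\ge0$.  Thus $\varphi$ is
  constant and $v$ is exponential, contrary to hypothesis.

  Choose the efficiencies so that $b_2=b$ and $b_1=b-c$, and put
  $z^*=x+b$ and $\tilde z=\tilde x+b$.  Let $E_i=J(f-b_i)$, where $f$
  is so large that $f-b_1>z^*$, $f>\tilde z$ and $E_1>3J(z^*)$.  The
  two stores are balanced, and~\eqref{eq:ratio} is exactly the
  condition~\eqref{eq:slopes}.  Lemma~\ref{lem:cycle} now gives a trap.
\end{proof}

\end{document}
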